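# Perfectly equitable loads on a random network

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether $p$ facilities can be placed on a random network so that all of them attract exactly the same demand. The network is complete, its $n$ nodes have unit demands, its edge lengths are independent and identically exponentially distributed, and every node uses its closest facility. We show that, for every divisor $p$ of $n$, the expected number of perfectly equitable solutions is exactly $n/p$. Whether such a solution exists depends on $p$. If $2\le p\le(\ln n)^{1/3}$, then with probability tending to one the smallest possible maximum load is $\lceil n/p\rceil$, and when $p$ divides $n$ there are $(1+o(1))n/p$ perfect solutions. If $p$ divides $n$ and $32\sqrt{n\ln n}\le p\le n/2$, then with probability tending to one there is none. The range between these two bounds is left open.

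**Keywords** Equitable loads · Facility location · Random network · Voronoi partition

## 1 Introduction

We study the equitable location problem of Berman et al. (2009). Facilities are opened at $p$ nodes of a network, the demand of each node goes to a closest facility, and the largest load is to be minimized. With $n$ nodes of unit demand, the average load $n/p$ is a lower bound on the optimal value. A solution attaining this bound will be called *perfect*.

Berman et al. list this bound beside the results of their heuristics on forty randomly generated networks of Beasley (1990). The instances fall into two groups: those with five or ten facilities, and those with $p$ proportional to $n$. The best value found is always close to $n/p$, but equals it in only three instances. This suggests a question. Does a random network have a perfect solution that the heuristics miss, or does it have none?

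We consider the standard model of a random network, the complete graph with independent exponential edge lengths, and let $n$ grow. In this model the answer is different for the two groups.

1. For every divisor $p$ of $n$, the expected number of perfect solutions is exactly $n/p$ (Theorem 1).
2. If $p$ divides $n$ and $32\sqrt{n\ln n}\le p\le n/2$, a perfect solution exists with probability at most $3/p$. Moreover, for a fixed capacity $m\ge2$, the number of facilities needed exceeds $n/m$ by a constant factor, with probability tending to one (Theorem 2 and Corollary 1).
3. If $2\le p\le(\ln n)^{1/3}$, any prescribed vector of loads, each at least $n/\ln n$, is realized exactly with probability tending to one. In particular, the optimal value is $\lceil n/p\rceil$. We also find the asymptotic number of optimal solutions (Theorem 3 and Corollary 2).

The third result is the main one. There is little room in it: of the $\binom np$ candidate solutions, only $n/p$ are expected to be perfect. The second result shows that this expectation alone decides nothing, since it may tend to infinity while no perfect solution exists.

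The distances in our model were analyzed by Davis and Prieditis (1993) and Janson (1999), and the shortest path tree by van der Hofstad et al. (2006). Bringmann et al. (2015) studied the $p$-median problem in the model and showed that, for $p=O(n^{1-c})$ with fixed $c>0$, an arbitrary set of $p$ nodes is asymptotically optimal in expectation. Lemmas 1 and 2 below are standard facts from this line of work and from the theory of Pólya urns.

The problem is also related to the study of graph Voronoi diagrams. Honiden et al. (2009) and Conroy et al. (2026) give worst-case results on approximate balance. Addario-Berry et al. (2018) and Drewitz et al. (2021) study the cells of randomly chosen sites in random trees. Closest to our question is the work of David and Talmon (2017). They show that in sufficiently dense random graphs with unit lengths all placements are balanced up to $o(n)$, and they propose studying the best placement as well. We know of no earlier result on exact balance in a random shortest path metric.

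Our combination of Fourier inversion and second moments recalls the treatment of random number partitioning by Borgs et al. (2001). The difficulty here is that two solutions generate two different shortest path forests from the same edge lengths. We handle it with two operations on the lengths, each of which changes one forest and leaves the other intact.

Section 2 defines the model and computes the expectation. Section 3 treats a large number of facilities, and Sect. 4 a small number.

## 2 Problem definition

Let $G$ be the complete graph on a set $V$ of $n$ nodes, each of unit demand. The edge lengths $\ell(xy)$ are independent and exponential with mean $n$. The choice of mean only fixes the scale. Let $d$ be the shortest path distance. Almost surely no two paths have the same length, and we assume this throughout. There are then no ties, so the splittable and unsplittable problems of Berman et al. (2009) coincide.

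A *location* is an ordered tuple $S=(s_1,\dots,s_p)$ of distinct nodes. *Cell $i$* consists of the nodes whose closest facility is $s_i$, and $a_i(S)$ is its cardinality. A *load vector* is a vector of $p$ positive integers with sum $n$. The number of load vectors is
$$N=\binom{n-1}{p-1}.$$
The optimal value is $L^*=\min_S\max_i a_i(S)$. A *solution* is an unordered set of $p$ nodes.

### 2.1 The shortest path forest

Fix $S$ and let $t(x)=d(x,S)$. List the nodes as $x_1,\dots,x_n$ by nondecreasing $t$, starting with $s_1,\dots,s_p$, and put $T_i=t(x_i)$. The shortest paths from $S$ form a forest with one tree in each cell. The *slack* of an edge is
$$\sigma(xy)=\ell(xy)-|t(x)-t(y)|.$$
It is zero on forest edges and positive on all other edges. We count a node among its own ancestors and descendants.

**Lemma 1**

(a) *The increments $T_{i+1}-T_i$, $p\le i<n$, are independent and exponential with rates $i(n-i)/n$.*

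(b) *The node $x_{i+1}$ is uniform among the unlisted nodes, and its parent is uniform among $x_1,\dots,x_i$. These choices are made independently of one another and of the increments.*

(c) *Given the forest and $t$, the slacks of the non-forest edges are independent and exponential with mean $n$.*

*Proof* Run Dijkstra's algorithm. After $x_i$ is listed, all that is known about an edge from a listed node $y$ to an unlisted node is that its length exceeds $T_i-t(y)$. By memorylessness, the $i(n-i)$ excesses are independent and exponential with mean $n$. The smallest excess is $T_{i+1}-T_i$. Its position is uniform, is independent of its value, and identifies $x_{i+1}$ and its parent. The other edges from listed nodes to $x_{i+1}$ are never inspected again, and their remaining excesses are their slacks. Edges within $S$ are never inspected. □

The *label* of a node is the index of its cell. Write $P_a$ and $E_a$ for probability and expectation conditional on $a(S)=a$.

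**Lemma 2** *Every load vector $a$ satisfies $P(a(S)=a)=1/N$. Under $P_a$, parts (a) and (c) of Lemma 1 remain valid, and the labels of $x_{p+1},\dots,x_n$ are a uniformly random arrangement of $a_i-1$ copies of each $i$. Given the labels, each node outside $S$ chooses its parent independently and uniformly among the earlier nodes of its cell.*

*Proof* By Lemma 1(b), a node joins a cell with probability proportional to the current size of the cell. Hence every label sequence with final sizes $a$ has probability $(p-1)!\prod_i(a_i-1)!/(n-1)!$. There are $(n-p)!/\prod_i(a_i-1)!$ such sequences, and the product of these two numbers is $1/N$. The other statements follow from the independence in Lemma 1. □

### 2.2 The expected number of perfect solutions

Let $Z_a$ be the number of locations with load vector $a$.

**Theorem 1** *For every load vector $a$ we have $E Z_a=n\,(p-1)!$. If $p$ divides $n$, the expected number of perfect solutions is $n/p$.*

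*Proof* There are $p!\binom np$ locations, and $\binom np/N=n/p$. Apply Lemma 2, and note that a perfect solution corresponds to $p!$ locations. □

## 3 The problem with many facilities

A facility can sometimes be moved to a very close node without changing any cell. When $p$ is large, a solution with small loads admits many such moves. These solutions therefore come in large clusters, and since their expected number is small, they usually do not occur at all.

**Theorem 2** *For all positive integers $m,p,n$ with $3p/2\le n\le mp$,*
$$P(L^*\le m)\le \frac{3n}{p}\binom{mp-n+p-1}{p-1}\exp\Big(-\frac{p}{1024\,m}\Big).$$

*Proof* Let $Y$ be the number of solutions with maximum load at most $m$. When $Y>0$, the sum of $1/Y$ over these solutions is one. By symmetry and Lemma 2,
$$P(Y>0)=\frac np\sum_a E_a[1/Y],$$
where $a$ ranges over the load vectors with entries at most $m$. The deficits $m-a_i$ sum to $mp-n$, so there are at most $\binom{mp-n+p-1}{p-1}$ terms. It suffices to show that each is at most $3e^{-p/(1024m)}$.

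Put $\tau=1/(16m)$. Let $J$ be the set of cells $i$ containing a node $v_i\ne s_i$ with $t(v_i)\le\tau$. Call an edge *bad* if it joins a cell of $J$ to another cell and has slack at most $2\tau$. Let $X$ be the number of bad edges. At least $|J|-2X$ cells of $J$ meet no bad edge. In any subset of these cells, move the facility from $s_i$ to $v_i$.

We claim that no cell changes. Let $f(x)$ be the distance from $x$ to the new facility of its old cell, measured within that cell. Then $|f-t|\le\tau$ on the cells whose facility moved, and $f=t$ elsewhere. Hence $|f(x)-f(y)|\le\ell(xy)$ for every edge, with strict inequality for edges between cells. Every path from $x$ to the facility of another cell is therefore longer than $f(x)$. This proves the claim, and so $Y\ge2^{|J|-2X}$.

Given the forest and $t$, the variable $X$ is binomial with mean at most $|J|\,mn\cdot2\tau/n=|J|/8$. The conditional expectation of $4^X$ is thus at most $e^{3|J|/8}$. Since $\ln2-3/8>0.3$,
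$$E_a[1/Y]\le E_a\,e^{-0.3|J|}.$$

Let $b=\lfloor p/(256m)\rfloor$. The first $b$ increments in Lemma 1(a) have rates at least $p/4$. Markov's inequality for $\exp(pT_{p+b}/8)$ gives
$$P_a(T_{p+b}>\tau)\le2^be^{-p\tau/8}\le e^{-b}.$$
If $T_{p+b}\le\tau$, then $|J|$ is at least the number of distinct labels among $x_{p+1},\dots,x_{p+b}$. Each of these labels repeats an earlier one of them with conditional probability at most $bm/(n-p-b)<0.01$. Consequently
$$E_a\,e^{-0.3|J|}\le e^{-b}+(e^{-0.3}+0.01)^b\le2e^{-b/4}\le3e^{-p/(1024m)}.\qquad\square$$

**Corollary 1**

(a) *If $p$ divides $n$ and $32\sqrt{n\ln n}\le p\le n/2$, a perfect solution exists with probability at most $3/p$.*

(b) *For every integer $m\ge2$ there is $\delta>0$ such that, with probability $1-e^{-\Omega(n)}$, every set of at most $(1+\delta)n/m$ facilities has a load of at least $m+1$.*

*Proof* For (a), take $m=n/p$ in Theorem 2. For (b), only $p\ge n/m$ needs attention. If $\delta\le1/3$, the theorem applies. Its binomial coefficient is at most $(2e/\delta)^{\delta n}$, and its exponential factor is at most $e^{-n/(1024m^2)}$. Choose $\delta$ small and sum over $p$. □

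## 4 The problem with few facilities

**Theorem 3** *Let $2\le p\le(\ln n)^{1/3}$, and let $a$ be a load vector with all entries at least $n/\ln n$. Then, uniformly in $p$ and $a$,*
$$E\left|\frac{Z_a}{n\,(p-1)!}-1\right|\to0\qquad\text{as } n\to\infty .$$

We bound the second moment of the number of locations that have load vector $a$ and satisfy some regularity conditions. Pairs of locations that are close in the network are shown to be negligible in Sect. 4.2. For distant pairs, Sect. 4.3 gives the same bound, asymptotically, as if their loads were independent.

Throughout this section $n$ is large, $p$ and $a$ are as in the theorem, and all estimates are uniform in $p$ and $a$. Put
$$\lambda=\ln n,\quad \varepsilon=\frac1{100p},\quad k=\lceil\lambda^6\rceil,\quad h=\lceil\lambda^{1/2}\rceil,\quad H=n^{1-5\varepsilon},\quad \eta=\frac{\lambda^3}{n}.$$
Since $\varepsilon\lambda\ge\lambda^{2/3}/100$ and $p\lambda\le\lambda^{4/3}$, for every constant $C$ we have
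$$\lambda^{C(p+h)}=n^{o(\varepsilon)},\qquad n^{Cp}e^{-\lambda^2/10}\to0. \tag{1}$$

### 4.1 Regular locations

For a location $S$, let $K=\{x_1,\dots,x_k\}$, and let $\kappa_i$ be the number of nodes of $K$ in cell $i$. A node $x$ is *movable* if its parent is in $K$ and $t(x)\ge3\varepsilon\lambda$. Let $M$ be the set of movable nodes. The *size* of a node is its number of descendants.

For $c\in\{0,1,2\}$, let $A_c(S)$ be the set of nodes that can be joined to some node $x$ with $|t(x)-\lambda|\ge\varepsilon\lambda-c$ by a path of at most $h$ edges, each of length at most $3\lambda+c$. The empty path is allowed, so $S\subseteq A_0(S)$.

We call $S$ *regular* if the following conditions hold.

- **(R1)** $\big|T_i-\ln\frac{in}{n-i+1}\big|\le\ln\lambda$ for all $i$.
- **(R2)** $\kappa_i\ge k/(2\lambda)$ for all $i$. For every integer $j\ge0$ with $2^j\le H$, at least $\lambda^4$ movable nodes have size in $[2^j,2^{j+1})$.
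- **(R3)** Every node has depth less than $\lambda^2$ in the forest, and every node of $K$ has depth less than $h$.
- **(R4)** For every $r>0$, at most $\lambda^2nr$ non-forest edges have slack at most $r$.
- **(R5)** For all $i\ne j$, there is an edge $xy$ of slack at most $\eta$ with $x$ in cell $i$, $y$ in cell $j$, and $t(y)<t(x)$.
- **(R6)** $|A_2(S)|\le n^{1-\varepsilon/2}$.

**Lemma 3** *$P_a(S\text{ is regular})\to1$.*

*Proof* We use Lemma 2 throughout.

(R1). For $i\le p$ the condition holds because $\ln p\le\frac13\ln\lambda$. For $i>p$,
$$E_aT_i=\sum_{j=p}^{i-1}\Big(\frac1j+\frac1{n-j}\Big)=\ln\frac{in}{n-i+1}-\ln p+O(1).$$
The variances of the increments sum to $O(1)$, so Kolmogorov's maximal inequality applies.

(R2). The variable $\kappa_i-1$ is hypergeometric with mean at least $0.8k/\lambda$. By Chebyshev's inequality, the first requirement fails with probability $O(p\lambda^{-5})$.

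Condition on labels that satisfy it, and write $\nu=a_1$ and $\kappa=\kappa_1$. Deleting the first $\kappa$ nodes of cell 1 splits its tree into *branches*. A new node of the cell starts a branch with weight $\kappa$, and joins an existing branch with weight equal to its size. The branch sizes therefore follow the Ewens distribution with parameter $\kappa$ on $\nu-\kappa$ elements.

Let $C_s$ be the number of branches with $s$ nodes. The factorial moments of this distribution (see Arratia et al. 2003) are, for $s+s'\le\nu-\kappa$,
$$EC_s=\frac{\kappa\, g(s)}{s},\qquad E\big[C_s(C_{s'}-\mathbf 1_{s=s'})\big]=\frac{\kappa^2g(s+s')}{ss'},\qquad g(s)=\prod_{i=0}^{s-1}\frac{\nu-\kappa-i}{\nu-1-i}.$$
The factors of $g$ are nonincreasing, so $g(s+s')\le g(s)g(s')$. Hence the number of branches with size in $[2^j,2^{j+1})$ has variance at most its mean.

Since $\kappa H/\nu\to0$, we have $g(s)=1-o(1)$ for $s\le2H$, and this mean is at least $\kappa/2$. With probability at least $1-8/\kappa$ there are therefore at least $\kappa/4\ge\lambda^4$ such branches. There are $O(\lambda)$ values of $j$, and $\lambda/\kappa\to0$.

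It remains to check that the roots of these branches are movable. For $i>\kappa$, the $i$th node of cell 1 starts a branch with probability $\kappa/(i-1)$. Independently, by the urn computation of Lemma 2, it has size $s$ with probability
$$\binom{\nu-s-1}{i-2}\Big/\binom{\nu-1}{i-1}\le\frac{i-1}{\nu-1}.$$
The expected number of branches of size less than $2H$ started by the first $n^{4\varepsilon}$ nodes of the cell is thus at most $2\kappa Hn^{4\varepsilon}/(\nu-1)=o(1)$. Under (R1), every later node has $t\ge4\varepsilon\lambda-\ln\lambda\ge3\varepsilon\lambda$.

(R3). The depth of the $j$th node of a cell is distributed as a sum of independent Bernoulli variables with means $1,\frac12,\dots,\frac1{j-1}$. It is at least $D$ with probability at most $(e(1+\ln j)/D)^D$. Take a union bound over all nodes with $D=\lceil\lambda^2\rceil$, and over $K$ with $D=h$.

(R4). The expected number of non-forest edges of slack at most $2^j$ is at most $n2^{j-1}$. The number exceeds $\lambda^2n2^{j-1}$ with probability at most $\lambda^{-2}$. Apply this to the $O(\lambda)$ integers $j$ with $1/(2\lambda^2n)\le2^j\le2n$. If none of these events occurs, the count at the smallest such $j$ is zero, and (R4) follows for every $r$.

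(R5). By Chebyshev's inequality, with probability tending to one every cell has at least $n/(4\lambda)$ nodes in each half of the list. Each pair $(i,j)$ then has at least $n^2/(16\lambda^2)$ eligible edges. All of their slacks exceed $\eta$ with probability at most $e^{-\lambda/16}$, and there are fewer than $p^2$ pairs.

(R6). Under (R1), at most $2e^2\lambda n^{1-\varepsilon}$ nodes satisfy $|t(x)-\lambda|\ge\varepsilon\lambda-2$. Without conditioning, the probability that some node meets at least $\lambda^2$ edges of length at most $4\lambda$ is at most $n(4e/\lambda)^{\lambda^2}$. Conditioning multiplies this by at most $N\le n^p$, so it still tends to zero. Outside this event,
$$|A_2(S)|\le2e^2\lambda n^{1-\varepsilon}(1+\lambda^2)^h\le n^{1-\varepsilon/2}$$
by (1). □

Let $\mathcal R(S)$ be the event that $S$ is regular and has load vector $a$. Two locations $S,S'$ are *distant* if $S\cap A_0(S')=S'\cap A_0(S)=\emptyset$, and *close* otherwise. Locations that share a node are close. Objects defined from $S'$ are marked with a prime.

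### 4.2 Close pairs

Here we lengthen the edges at some facilities of $S$. A tiny change already alters the loads of $S$, while a much larger one usually preserves the forest of $S'$.

**Lemma 4** *For every location $S'$,*
$$\sum_SP\big(\mathcal R(S),\ \mathcal R(S'),\ S\cap A_0(S')\ne\emptyset\big)\le\frac{n^{1-\varepsilon/3}}{N}.$$

*Proof* For a node $v$, consider the edges outside the forest of $S'$ that meet a descendant of $v$ in that forest. Let $\rho(v)$ be the minimum of $1$ and their slacks $\sigma'$. On $\mathcal R(S')$, condition (R4) gives $\rho(v)\ge1/(\lambda^2n)$. So $\rho(v)\in[r_v,2r_v)$, where $r_v\le1$ is one of at most $2\lambda$ powers of two.

Fix $S$ and an index $i$, and let $I=S\setminus(S'\cup\{s_i\})$. Fix also such powers $r_v$ for $v\in I$. Let $\mathcal E$ be the set of length vectors for which $\mathcal R(S)$ and $\mathcal R(S')$ hold, $s_i\in A_0(S')$, and $\rho(v)\in[r_v,2r_v)$ for all $v\in I$.

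For a vector $u$ indexed by $V$, put
$$\ell^u(xy)=\ell(xy)+u_x+u_y .$$
Call $u$ *admissible* if it vanishes outside $I$ and, for each $v\in I$, the entry $u_v$ is a multiple of $2\eta$ in $[0,r_v/(10p)]$. There are at least $\prod_{v\in I}r_v/(20p\eta)$ admissible vectors.

*Step 1: the forest of $S'$ is preserved.* Let $\ell\in\mathcal E$ and let $u$ be admissible. The forest path from $S'$ to $x$ gains a length $D(x)\ge0$, which is at most twice the sum of $u$ over the ancestors of $x$. In particular $D(x)\le1/5$.

Consider a non-forest edge $xy$ of slack $\sigma'$. Every ancestor $v\in I$ of $x$ or $y$ has $u_v\le\sigma'/(10p)$. Hence $D(x)$, $D(y)$ and $u_x+u_y$ all lie in $[0,\sigma'/5]$, and
$$\tfrac12\sigma'\le\ell^u(xy)-\big|(t'+D)(x)-(t'+D)(y)\big|\le\tfrac32\sigma'.$$
These quantities are all positive. Thus $t'+D$ is the new distance from $S'$, the forest is unchanged, and every slack is multiplied by a factor in $[\frac12,\frac32]$.

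It follows that $\ell^u$ belongs to the event $\mathcal E^+$ defined by the following conditions:

- $a(S')=a$;
- $s_i\in A_1(S')$ and $|A_1(S')|\le n^{1-\varepsilon/2}$;
- $\rho(v)\le3r_v$ for all $v\in I$;
- for every $r>0$, at most $\lambda^5nr$ nodes have $\rho(v)\le r$.

The second condition holds because the new set $A_1(S')$ lies between the old sets $A_0(S')$ and $A_2(S')$. The last is trivial for $r\ge1$. For $r<1$, a node counted in it is an ancestor of an endpoint of a non-forest edge whose old slack was at most $2r$, so (R3) and (R4) give the bound.

*Step 2: the translates $\{\ell^u:\ell\in\mathcal E\}$ are disjoint.* Suppose that two of them meet. Then $\ell$ and $\ell^w$ both lie in $\mathcal E$, where $w$ is a difference of two admissible vectors. Write $w_j$ for its entry at $s_j$.

For $x\notin S$, let $d_j(x)$ be the $\ell$-length of a shortest path from $s_j$ to $x$ that meets $S$ only at $s_j$. The label of $x$ is the unique minimizer of $d_j(x)$ under $\ell$, and of $d_j(x)+w_j$ under $\ell^w$.

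We use an exchange argument familiar from weighted Voronoi diagrams (Aurenhammer et al. 1998). The two labelings have the same loads, so the terms $w_j$ have the same total in both. Hence both minimize the total of the terms $d_j(x)$, and by uniqueness they coincide.

By (R5) for $\ell$, for any $j\neq j'$ some node $x\notin S$ of cell $j$ satisfies $d_{j'}(x)\le d_j(x)+\eta$. This node keeps its label under $\ell^w$, so $w_j-w_{j'}\le\eta$. Since $w_i=0$ and all entries are multiples of $2\eta$, we obtain $w=0$.

*Step 3: counting.* An admissible translation multiplies the density of $\ell$ by at least $\exp(-\sum_vu_v)\ge1/2$. Steps 1 and 2 therefore give
$$P(\mathcal E)\le2\,P(\mathcal E^+)\prod_{v\in I}\frac{20p\eta}{r_v}.$$

Fix $i$, the positions of $S$ occupied by $I$, and the power $r_v$ assigned to each of these positions. There are at most $p(2\lambda+1)^p$ such patterns. For a given pattern and given lengths, we count the locations $S$ for which $\mathcal E^+$ holds. There is none unless $a(S')=a$, an event of probability $1/N$. Otherwise there are at most $n^{1-\varepsilon/2}$ choices for $s_i$, at most $3\lambda^5nr_v$ for each position in $I$, and at most $p$ for each remaining position.

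The factors $r_v$ cancel, and $n\eta=\lambda^3$. The sum in the lemma is thus at most
$$2p(2\lambda+1)^p\,p^p\,(60p\lambda^8)^p\;n^{1-\varepsilon/2}/N.$$
By (1), this is at most $n^{1-\varepsilon/3}/N$. □

### 4.3 Distant pairs

Here we reattach the movable nodes at random. This shows that the joint distribution of the loads hardly varies over a large box. The probability of such a box can then be estimated from two small, disjoint parts of the network.

**Lemma 5** *For disjoint locations $S$ and $S'$,*
$$P\big(\mathcal R(S),\ \mathcal R(S'),\ S\text{ and }S'\text{ are distant}\big)\le\frac{1+o(1)}{N^2}.$$

*Proof* Let $\mathcal F$ be the event that both locations satisfy (R1) and (R2), and that
$$|t'(x)-\lambda|<\varepsilon\lambda\ \ \text{for }x\in K\cup M,\qquad |t(x)-\lambda|<\varepsilon\lambda\ \ \text{for }x\in K'\cup M'. \tag{2}$$
Regular distant locations satisfy (2). Indeed, by (R3) a node of $K\cup M$ is joined to $S$ by at most $h$ forest edges, and by (R1) each has length at most $T_n\le3\lambda$. A violation of the first inequality would therefore put a node of $S$ in $A_0(S')$. The second inequality is symmetric.

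It suffices to bound $\pi(a,a)$, where
$$\pi(z,z')=P\big(a(S)=z,\ a(S')=z',\ \mathcal F\big).$$

*Step 1: reattachment.* On $\mathcal F$, condition (R1) gives $t(y)<\varepsilon\lambda$ for $y\in K$. In particular $K\cap M=\emptyset$, and the subtrees of the movable nodes are disjoint. By (2),
$$t(x)-t(y)>2\varepsilon\lambda>|t'(x)-t'(y)|\qquad(x\in M,\ y\in K). \tag{3}$$

For each $x\in M$, choose a permutation of $K$ and apply it to the slacks $(\sigma(xy))_{y\in K}$, exactly one of which is zero. Redefine $\ell(xy)$ as $t(x)-t(y)$ plus the new slack. This operation preserves $t$, $K$, $M$, the numbers $\kappa_i$ and the sizes of the movable nodes. In the forest of $S$ it changes only the parents of the movable nodes. By Lemma 1(b) and (c), it preserves the probability measure on the event that $K$ and $M$ are given sets.

By (3), every altered edge is longer than $|t'(x)-t'(y)|$, both before and after the operation. Hence $t'$ and the forest of $S'$ do not change. The operation and its inverse therefore map $\mathcal F$ into itself. The same is true with the roles of $S$ and $S'$ exchanged.

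Apply both operations with independent uniform permutations. We obtain
$$\pi(z,z')=E\big[\mathbf 1_{\mathcal F}\,q(z)\,q'(z')\big]. \tag{4}$$
Here $q$ is the distribution of the load vector of $S$ when each movable node, together with its subtree, independently joins cell $i$ with probability $\kappa_i/k$. The distribution $q'$ is defined likewise.

*Step 2: smoothness.* Identify a load vector with its first $p-1$ entries. Let $\varphi(\theta)$, for $\theta\in[-\pi,\pi]^{p-1}$, be the characteristic function of $q$. By (R2), for each $i<p$, a movable node of size $s$ contributes to $|\varphi(\theta)|^2$ a factor of at most
$$1-\frac{2\kappa_i\kappa_p}{k^2}(1-\cos s\theta_i)\le1-\frac{1-\cos s\theta_i}{2\lambda^2}.$$

Suppose that $|\theta_i|\ge2/H$ for some $i$. Let $j\ge0$ be the least integer with $2^j|\theta_i|\ge1$. Then $2^j\le H$, and every integer $s\in[2^j,2^{j+1})$ satisfies $s|\theta_i|\in[1,4]$. For these $s$ we have $\cos s\theta_i\le\cos1$. At least $\lambda^4$ movable nodes have such a size, so
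$$|\varphi(\theta)|\le e^{-\lambda^2/10}.$$

Let $\beta=n^{9/10}$. In the Fourier inversion formula, use this bound outside the box $[-2/H,2/H]^{p-1}$ and use $|\varphi|\le1$ inside it. Together with (1), this gives
$$q(z)\le2H^{-(p-1)}\ \text{ for all }z,\qquad |q(z)-q(a)|\le3p\beta H^{-p}\ \text{ if }\|z-a\|_\infty\le\beta .$$
The same bounds hold for $q'$. By (4), if $z$ and $z'$ are both within $\beta$ of $a$, then
$$|\pi(z,z')-\pi(a,a)|\le12p\beta H^{-(2p-1)}=12p\,n^{-2(p-1)-5\varepsilon}=o(N^{-2}).$$

For $j=0,1,2$, let $B_j\subset\mathbb R^{p-1}$ be the box with center $a$ and half-width $\beta+jn^{6/7}$, and let $|B_j|$ be its number of integer points. All these points are load vectors, and $|B_2|=(1+o(1))|B_0|$. Averaging over $z,z'\in B_0$ yields
$$\pi(a,a)\le|B_0|^{-2}\,P\big(a(S)\in B_0,\ a(S')\in B_0,\ \mathcal F\big)+o(N^{-2}). \tag{5}$$

*Step 3: the probability of the box.* Let $U$ consist of the first $k_1=\lceil n^{1/3}\rceil$ nodes in the list of $S$. Let $\hat a_i$ be $n/k_1$ times the number of nodes of $U$ in cell $i$.

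Given $a(S)$, the labels in $U\setminus S$ are a sample without replacement. In such a sample of size $b$, a proportion deviates from its mean by more than $\delta$ with probability at most $2e^{-2b\delta^2}$ (Hoeffding 1963). Hence
$$P\big(\|\hat a-a(S)\|_\infty>n^{6/7}\big)\le\gamma:=2p\exp(-n^{1/21})=o(N^{-2}). \tag{6}$$

On $\mathcal F$ the sets $U$ and $U'$ are disjoint. Indeed, by (R1) a common node would give $d(S,S')\le(2/3+o(1))\lambda$, while (2) gives $d(S,S')>(1-\varepsilon)\lambda$.

For a fixed set $U_0$, the event $\{U=U_0,\ \hat a\in B_1\}$ depends only on the edges that meet $U_0$. If also $U'\cap U_0=\emptyset$, then Dijkstra's algorithm from $S'$ lists the same first $k_1$ nodes, with the same parents, in $G$ and in $G-U_0$. The lengths in $G-U_0$ are independent of that event. By Lemma 1(b), the distribution of the first $k_1$ labels does not depend on the number of nodes. Summing over $U_0$, and then using (6) and Lemma 2, we get
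$$P\big(\hat a\in B_1,\ \hat a'\in B_1,\ U\cap U'=\emptyset\big)\le P(\hat a\in B_1)^2\le\big(|B_2|/N+\gamma\big)^2.$$
By (6) again, the probability in (5) is at most $(|B_2|/N+\gamma)^2+2\gamma$. Therefore $\pi(a,a)\le(1+o(1))N^{-2}$. □

### 4.4 The number of optimal solutions

*Proof of Theorem 3* Let $\mu=n\,(p-1)!=p!\binom np/N$, and let $\tilde Z$ be the number of locations $S$ for which $\mathcal R(S)$ holds. By Lemmas 2 and 3, $E\tilde Z=(1-o(1))\mu$.

By Lemma 4 and symmetry, close pairs contribute at most $2\mu n^{1-\varepsilon/3}$ to $E\tilde Z^2$. This is $o(\mu^2)$ because $\mu\ge n$. By Lemma 5, distant pairs contribute at most $(1+o(1))\mu^2$. Hence $E(\tilde Z/\mu-1)^2\to0$.

Finally, $Z_a\ge\tilde Z$, and $E(Z_a-\tilde Z)=o(\mu)$ by Theorem 1. □

**Corollary 2** *Let $2\le p\le(\ln n)^{1/3}$ and $\Delta=p\lceil n/p\rceil-n$. With probability tending to one, $L^*=\lceil n/p\rceil$ and the number of optimal solutions is*
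$$(1+o(1))\,\frac np\binom{\Delta+p-1}{p-1}.$$

*Proof* Loads are integers, so $L^*\ge\lceil n/p\rceil$. There are $\binom{\Delta+p-1}{p-1}$ load vectors with entries at most $\lceil n/p\rceil$. All their entries are at least $n/p-p\ge n/\ln n$. Sum the uniform estimate of Theorem 3 over these vectors, divide by $p!$, and apply Markov's inequality. □

## 5 Conclusions

We examined when the average load can be attained on a complete network with unit demands and independent exponential lengths. When $p$ divides $n$, the expected number of perfect solutions is $n/p$. For a fixed number of facilities, and up to $(\ln n)^{1/3}$, this expectation describes the typical network. From $32\sqrt{n\ln n}$ to $n/2$ facilities, the typical network has no perfect solution.

In this model, then, a gap between a heuristic value and $\lceil n/p\rceil$ has different causes in the two ranges. With few facilities it typically means that an optimal solution was missed. With a fixed integer average load $m\ge2$, it is typically unavoidable. These statements are asymptotic. They do not decide the instances of Beasley (1990), which are small, incomplete, and have integer lengths.

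We have not located the transition between the two ranges, and we do not claim that either bound is sharp. Other questions for future research are the exact optimal value when $p$ is proportional to $n$, and whether one of the rare perfect solutions for fixed $p$ can be found much faster than by enumeration.
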